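# An Optimal Wasserstein Bound on the Generalization Error

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang, Diaz, Santos Filho, and Calmon bounded the generalization error of a learning algorithm by $L\rho$, where $L$ is a Lipschitz constant and $\rho$ is the expected Wasserstein distance between the output distribution and its conditional version given the data. We determine the optimal form of this bound. First, we replace $L\rho$ by an integral that never exceeds it and is of order $\int_0^\rho\min\{L,\tau\sqrt{D(u)}\}\,du$. Here $D$ is an explicit dimension profile of the output distribution, and $\tau$ is a fluctuation parameter, at most $L/\sqrt n$ for $n$ independent samples. Second, we prove a matching lower bound, up to a universal constant, for every complete separable metric space, every output distribution, and every $\rho$. The result also covers losses that are not Lipschitz. For an output of intrinsic dimension $p$, it improves $L\rho$ by a factor of order $\sqrt{(p+\log(1/\rho))/n}$, and both terms are necessary.**

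## I. Introduction

A learning algorithm is a channel from a training dataset $S$ to a hypothesis $W$. If the output ignores the input, the empirical risk of $W$ is an unbiased estimate of its population risk. Dependence between the two creates a bias, the *generalization error*. A basic question is how much bias a given amount of dependence can create.

Russo and Zou [2] and Xu and Raginsky [3] measured dependence by mutual information. Their bounds carry a factor $1/\sqrt n$ for $n$ samples, but ignore the geometry of the hypothesis space and are often infinite. Wang *et al.* [1, Theorem 2] used the Wasserstein distance instead. For an $L$-Lipschitz empirical risk, they proved that the expected generalization error satisfies

$$|\mathrm{gen}|\le L\rho,\qquad \rho\triangleq\mathbb E\big[\mathbb W(P_W,P_{W|S})\big].\tag{1}$$

This bound is geometric and handles deterministic algorithms, but it has no factor $1/\sqrt n$.

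Later work took two routes. The first replaces $S$ by a single sample [4]–[6]. The resulting distance is at most $\rho$, but it requires the law of $W$ given one sample, and its coefficient is still $L$. The second route keeps the full dataset and adds assumptions or other terms. Lugosi and Neu [7] obtain a factor $\sqrt{p/n}$ in front of the quadratic Wasserstein distance for infinitely smooth losses on $\mathbb R^p$. Amit *et al.* [8] and Beck *et al.* [9] use uniform convergence to obtain high-probability bounds, which involve the square root of a transport cost and a term of order $\sqrt{(\log n)/n}$. Chu and Raginsky [10] allow subgaussian increments, and weight Wasserstein distances by divergences between couplings.

In this work, we find, up to universal constants, the largest generalization error compatible with a given output distribution and a given $\rho$. The upper bound (Theorem 1) needs no assumption beyond those of (1), and allows $L=\infty$. Applied to subsamples, it is never worse than the single-sample bounds of [4]–[6]. The lower bound (Theorem 2) holds for each output distribution on each space, in the generality of [1, Theorem 2]. On ultrametric and Euclidean spaces, we also obtain it for ordinary sample averages at every sample size (Theorem 3).

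The closest two-sided results concern a Gaussian process evaluated at a random index with a prescribed law. Talagrand [11, §4] characterized its largest expectation under arbitrary dependence, and Liu [12], [13] did so under a mutual-information constraint. We treat the Wasserstein constraint. Several of our tools are borrowed. Chaining by averages over balls goes back to [14], [15], and ratios of ball masses are a standard notion of local dimension in metric embeddings [16]. Our lower bound adapts the radial functions used by Talagrand [15], and samples from a Poisson process in the spirit of [17]. The new ingredient is the localization of both the upper and the lower bound to the distance that the algorithm actually moves.

## II. Problem Statement and Preliminaries

Let $(\mathcal W,d)$ be a complete separable metric space, and let the dataset $S$ take values in a standard Borel space. The empirical risk $L_s(w)$ is jointly measurable, with finite mean $L_\mu(w)\triangleq\mathbb E[L_S(w)]$. Put

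$$X(w)\triangleq L_\mu(w)-L_S(w),\qquad \mathrm{gen}\triangleq\mathbb E[X(W)].$$

The main example is the sample average

$$L_S(w)=\frac1n\sum_{i=1}^n\ell(w,Z_i),\qquad S=(Z_1,\dots,Z_n)\sim\mu^{\otimes n}.\tag{2}$$

As in [1, Theorem 2], we do not require this form unless we say so.

The distance $\mathbb W(P,P')$ is the infimum of $\mathbb E[d(U,V)]$ over couplings of $U\sim P$ and $V\sim P'$. We call $\rho$ in (1) the *cost* of the algorithm. A variable $U$ is $\sigma$-subgaussian if $\mathbb E[e^{\lambda(U-\mathbb EU)}]\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. The symbols $\lesssim$ and $\gtrsim$ hide only universal constants.

For $0<\tau\le L\le\infty$ with $\tau<\infty$, the empirical risk is *$(L,\tau)$-regular* if

- $L_s(\cdot)$ is $L$-Lipschitz for all $s$ (for $L=\infty$, we only ask that $L_s$ and $L_\mu$ be continuous), and
- $L_S(w)-L_S(v)$ is $\tau d(w,v)$-subgaussian for all $w,v$.

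By Hoeffding's lemma, an $L$-Lipschitz empirical risk is always $(L,L)$-regular, and it is $(L,L/\sqrt n)$-regular if it has the form (2). More generally, if $\ell(w,Z)-\ell(v,Z)$ is $\sigma d(w,v)$-subgaussian with $\sigma\le L$, then (2) is $(L,\sigma/\sqrt n)$-regular.

Write $Q\triangleq P_W$, and let $W'\sim Q$ be independent of everything else. Set

$$\bar r(w)\triangleq\mathbb E[d(w,W')],\qquad R\triangleq\mathbb E[d(W,W')].$$

We assume $0<R<\infty$. The function $\bar r$ is positive and 1-Lipschitz, and $\rho\le R$. Let $m(w,t)\triangleq Q(B(w,t))$, where $B(w,t)$ is the closed ball. For $w$ in the support of $Q$ and $t>0$, the *local dimension* is

$$g(w,t)\triangleq\log\frac{m(w,2t)}{m(w,t)}.$$

By Markov's inequality,

$$g(w,t)>\log2\ \Longrightarrow\ m(w,t)<\tfrac12\ \Longrightarrow\ t<2\bar r(w).\tag{3}$$

Let $g^*(u)\triangleq\inf\{k\ge0:(Q\otimes\mathrm{Leb})(g>k)\le u\}$ be the decreasing rearrangement of $g$. The *dimension profile* of $Q$ is the nonincreasing function

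$$D(u)\triangleq g^*(u)+\log\frac{eR}{u},\qquad 0<u\le R.$$

Finally, define

$$\varphi(x)\triangleq\min\{L,\tau\sqrt x\},\qquad \Phi(\rho)\triangleq\int_0^\rho\varphi(D(u))\,du.$$

The function $\varphi$ is nondecreasing, concave and subadditive, and $\varphi(cx)\le\sqrt c\,\varphi(x)$ for $c\ge1$. With

$$\Phi_1\triangleq\int_0^\rho\varphi(g^*(u))\,du,\qquad \Phi_2\triangleq\rho\,\varphi\Big(\log\frac{eR}{\rho}\Big),$$

subadditivity and Jensen's inequality give

$$\max\{\Phi_1,\Phi_2\}\le\Phi(\rho)\le\Phi_1+\sqrt2\,\Phi_2.\tag{4}$$

## III. Bounds on the Generalization Error

We first show that $\Phi(\rho)$ controls the generalization error. We then show that no smaller function of the same quantities does, apart from a constant factor.

### A. Upper Bounds

The bound (1) amounts to coupling $W$ with a copy $\bar W$ that is independent of the data, and paying $L$ per unit of distance between them. However, a neighborhood of $\bar W$ is chosen without looking at the data, so the empirical risk concentrates on it. The next lemma makes use of this.

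**Lemma 1.** *Let the empirical risk be $(L,\tau)$-regular. Suppose that $W$ and $\bar W$ both have law $Q$, that $\bar W$ is independent of $S$, and that $\mathbb E[d(W,\bar W)]=\rho\in(0,R]$. Then*

$$\mathbb E|X(W)-X(\bar W)|\lesssim\Phi(\rho).$$

*Proof.* Deferred to Appendix A. □

Choosing the optimal coupling leads to our main bound.

**Theorem 1.** *There is a universal constant $K\ge1$ such that, for every $(L,\tau)$-regular empirical risk and every algorithm of cost $\rho$,*

$$|\mathrm{gen}|\le\int_0^\rho\min\Big\{L,\;K\tau\sqrt{D(u/K)}\Big\}\,du,\tag{5}$$

*whenever the integral is finite. The integral is at most $\min\{L\rho,\;K^2\Phi(\rho)\}$.*

*Proof.* Deferred to Appendix B. □

Keeping only the first entry of the minimum in (5) gives exactly (1). The second entry is easy to estimate when the output has low intrinsic dimension, however irregular $Q$ may be.

**Corollary 1.** *Suppose also that every ball in the support of $Q$ can be covered by $2^p$ balls of half the radius, where $p\ge1$, and that $R_2\triangleq(\mathbb E[d(W,W')^2])^{1/2}<\infty$. Then $D(u)\lesssim p+\log(R_2/u)$ and*

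$$|\mathrm{gen}|\lesssim\tau\rho\sqrt{p+\log(R_2/\rho)}.\tag{6}$$

*In particular, for a sample average of $L$-Lipschitz losses,*

$$|\mathrm{gen}|\lesssim L\rho\,\min\bigg\{1,\sqrt{\frac{p+\log(R_2/\rho)}{n}}\bigg\}.\tag{7}$$

*Proof.* Deferred to Appendix C. □

Subsets of a $p$-dimensional normed space satisfy the covering condition with exponent $O(p)$. Thus (7) obtains the factor $\sqrt{p/n}$ of [7] without smoothness and for the smaller, first-order distance. The price is an additive logarithm, which Example 3 shows to be necessary.

Theorem 1 also refines the single-sample bounds. Let $S_b$ consist of $b$ entries of $S$ drawn at random without replacement, with their positions hidden, and let $\rho_b\triangleq\mathbb E[\mathbb W(P_W,P_{W|S_b})]$.

**Corollary 2.** *In the setting (2), suppose that the one-sample risk $\ell(\cdot,Z)$ is $(L,\sigma)$-regular. Then*

$$|\mathrm{gen}|\le\min_{1\le b\le n}\int_0^{\rho_b}\min\Big\{L,\;K\sigma\sqrt{D(u/K)/b}\Big\}\,du.\tag{8}$$

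*Moreover, every algorithm satisfies*

$$\rho_1\le\int_0^\rho\min\Big\{1,\;K\sqrt{D(u/K)/n}\Big\}\,du.\tag{9}$$

*Proof.* We have $S_b\sim\mu^{\otimes b}$, and the channel $P_{W|S_b}$ has the same generalization error as $P_{W|S}$. So (8) follows from Theorem 1. By Kantorovich–Rubinstein duality [18], $\rho_1$ is the supremum of $\mathrm{gen}$ over 1-Lipschitz losses: for each $z$, take for $\ell(\cdot,z)$ a nearly optimal dual function from a fixed countable dense family. Theorem 1 with $L=1$ and $\tau=1/\sqrt n$ then gives (9). □

The term $b=1$ in (8) is at most $L\rho_1$. This is the bound of [6], which by convexity is at most the single-sample bound of [4], [5]. The gain in (8) can be arbitrarily large when $\sigma\ll L$. Inequality (9) strengthens the comparison $\rho_1\le\rho$ that follows from [5, Proposition 1].

**Example 1.** Let $\mu=\mathcal N(0,\mathbf I_p)$ and $\ell(w,z)=\|w-z\|^2$, and let $\bar Z$ be the sample mean. Gradient descent from an independent random point $W_0$, stopped early, returns $W=(1-\eta)W_0+\eta\bar Z$ with $\eta\in(0,1)$. A direct calculation gives $\mathrm{gen}=2\eta p/n$.

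Suppose that $W_0$ takes finitely many values. Then $I(S;W)=\infty$ and $L=\infty$, so the bound of [3] and the Lipschitz bounds of [1], [4]–[6] are infinite. On the other hand, $\tau=2/\sqrt n$ and $\rho\le\rho_0\triangleq\eta\sqrt{2p/n}\le R_2$. The right side of (6) increases with $\rho$ on $(0,R_2]$, so

$$|\mathrm{gen}|\lesssim\frac{\eta p}{n}\sqrt{1+\frac{\log(R_2/\rho_0)}{p}}.$$

This has the correct order in $\eta$, $p$ and $n$ whenever $R_2/\rho_0\le e^p$.

**Example 2.** Let $\mathcal W$ be countable with the discrete metric, and let each $\ell(w,Z)$ be $\sigma$-subgaussian. Then $\tau=2\sigma/\sqrt n$, and $\rho$ is the T-information $\delta\triangleq\mathsf{TV}(P_{S,W},P_S\otimes P_W)$. Here $g(w,t)=\log(1/Q(\{w\}))$ for $t\in[1/2,1)$, and $g=0$ otherwise. Hence $\int g^*=H(W)/2$, where $H$ denotes entropy. By the Cauchy–Schwarz inequality,

$$|\mathrm{gen}|\lesssim\frac{\sigma}{\sqrt n}\Big(\sqrt{\delta H(W)}+\delta\sqrt{\log(e/\delta)}\Big).$$

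For finite $\mathcal W$, (6) also gives $|\mathrm{gen}|\lesssim\sigma\delta\sqrt{\log(e|\mathcal W|/\delta)/n}$.

The total-variation bound in [1, Theorem 1] has no such complexity term, but it does not hold as stated. Let $\mu$ be uniform on $[0,1]$, and let hypotheses be finite subsets of $[0,1]$. Put $\ell(\emptyset,z)=0$, and $\ell(w,z)=\mathbb I_{z\notin w}$ for $w\ne\emptyset$. Return the set of training points with probability $\delta\in(0,1)$, and $\emptyset$ otherwise. The T-information and the generalization error both equal $\delta$. Yet $L_S(W)=0$ and every $\ell(w,Z)$ is almost surely constant, so that bound would give zero. This does not affect (1).

### B. Lower Bounds

The two parts of the profile correspond to two ways of overfitting. An algorithm can move far on rare datasets, which produces $\Phi_2$. It can also search a neighborhood in which $Q$ has high local dimension, which produces $\Phi_1$. Both can be done while keeping the output distribution exactly equal to $Q$.

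**Theorem 2.** *Fix any complete separable $(\mathcal W,d)$, any $Q$ with $0<R<\infty$, any $\rho\in(0,R]$, and any admissible pair $(L,\tau)$. Take the supremum over all dataset distributions, all $(L,\tau)$-regular empirical risks, and all algorithms with $P_W=Q$ and cost at most $\rho$. Then*

$$\Phi(\rho)\lesssim\sup\mathrm{gen}\lesssim\Phi(\rho).$$

*Proof.* The upper bound is Theorem 1. The lower bound is proved in Appendix D. □

The risks constructed there are not averages of $n$ losses. In two important settings, sample averages are enough.

**Theorem 3.** *Fix $n\ge1$, and let $Q$ and $\rho$ be as in Theorem 2. The bound $\sup\mathrm{gen}\gtrsim\Phi(\rho)$ still holds in each of the following cases.*

*(a) The metric is an ultrametric (for instance, the discrete metric), $L<\infty$, $\tau=L/\sqrt n$, and the risks are restricted to averages of $n$ i.i.d. $L$-Lipschitz losses.*

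*(b) The space is Euclidean $\mathbb R^p$, $L=\infty$, $\tau=2/\sqrt n$, and $\mu$ and $\ell$ are fixed as in Example 1.*

*Proof.* Deferred to Appendix E. □

For sample averages of Lipschitz losses on other spaces, we do not claim tightness for each individual $Q$. The next example shows that (7) is nevertheless tight in the worst case.

**Example 3.** By comparing volumes, the unit ball of any $p$-dimensional normed space contains $2^p$ points with mutual distances in $[1/2,2]$. Let $Q$ be uniform on them, and let $\rho\le R$. For the discrete metric on these points, $g^*(u)=p\log2$ when $u<1/2$. Apply Theorem 3(a) in that metric, with Lipschitz constant $L/2$ and cost $\rho/2$. In the norm, the cost is at most $\rho$ and the loss is $L$-Lipschitz, and the loss extends to the whole space with the same constant. Since $R_2$ is of order one, the generalization error is at least a universal multiple of the right side of (7).

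## IV. Conclusions

Given the output distribution and the Wasserstein cost $\rho$, the worst-case expected generalization error is of order $\int_0^\rho\min\{L,\tau\sqrt{D(u)}\}\,du$. The bound $L\rho$ corresponds to the regime in which the dimension profile exceeds $L^2/\tau^2$, that is, the sample size when $\tau=L/\sqrt n$. Our constants are large and have not been optimized. A characterization for each $Q$ within the narrower class of sample averages of Lipschitz losses remains open beyond ultrametric spaces.

## APPENDIX A
## PROOF OF LEMMA 1

Let $\Delta\triangleq d(W,\bar W)$. Only the event $\Delta>0$ contributes, and we work on it. Define $J\in\mathbb Z$ and $T\triangleq2^J$ by $T/2<\Delta\le T$, and put $t_i\triangleq2^{1-i}T$ for $i\ge0$. For $V\in\{W,\bar W\}$, let

$$\Sigma(V)\triangleq\sum_{l\ge0}t_l\,\varphi(g(V,t_l)).$$

*Step 1: the local dimensions.* If $t\in[t_l/2,t_l]$, then $g(V,t_l)\le g(V,t)+g(V,2t)$. Apply $\varphi$, integrate over this interval, and sum over $l$. Since $4T<8\Delta$, we obtain

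$$\Sigma(V)\le3\int_0^{8\Delta}\varphi(g(V,t))\,dt.$$

For $y>0$, the expected length of $\{t<8\Delta:\varphi(g(V,t))>y\}$ is at most $8\rho$. As $V\sim Q$, it is also at most $(Q\otimes\mathrm{Leb})(\varphi(g)>y)$. Since $g$ and $g^*$ are equimeasurable,

$$\mathbb E[\Sigma(V)]\le24\int_0^\infty\min\big\{\rho,(Q\otimes\mathrm{Leb})(\varphi(g)>y)\big\}\,dy=24\,\Phi_1.\tag{10}$$

*Step 2: chaining near $\bar W$.* Let

$$\Psi(u,v)\triangleq\exp\frac{(X(u)-X(v))^2}{4\tau^2d(u,v)^2},\qquad\Psi(u,u)\triangleq1.$$

Integrating the subgaussian moment bound against a Gaussian density gives $\mathbb E[\Psi(u,v)]\le\sqrt2$. Since $X$ is $2L$-Lipschitz,

$$|X(u)-X(v)|\le2d(u,v)\,\varphi(\log\Psi(u,v)).\tag{11}$$

For $j\in\mathbb Z$, let $M_j\ge1$ be the $Q\otimes Q$-average of $\Psi$ over $B(\bar W,2^{j+1})^2$. Independence of $\bar W$ and $S$ gives $\mathbb E[M_j\mid\bar W]\le\sqrt2$. In particular, $X$ is almost surely integrable on these balls.

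Set $A_0\triangleq B(\bar W,2T)$ and $A_i\triangleq B(V,t_i)$ for $i\ge1$. These sets decrease, $A_0\subset B(V,4T)$, and $A_{i-1}$ has diameter at most $4t_i$. The average of $\Psi$ over $A_{i-1}\times A_i$ is at most

$$M_J\Big(\frac{m(V,4T)}{m(V,t_i)}\Big)^2=M_J\exp\Big(2\sum_{l=0}^ig(V,t_l)\Big).$$

Let $x_i$ be the $Q$-average of $X$ over $A_i$. By (11) and concavity of $\varphi\circ\log$,

$$|x_i-x_{i-1}|\le8t_i\Big(\varphi(\log M_J)+\sqrt2\sum_{l=0}^i\varphi(g(V,t_l))\Big).$$

By continuity, $x_i\to X(V)$. Also, $x_0$ is the same for both choices of $V$. Summing over $i$ and using $\sum_{i\ge l}t_i=2t_l$, we get

$$|X(W)-X(\bar W)|\lesssim T\varphi(\log M_J)+\Sigma(W)+\Sigma(\bar W).\tag{12}$$

*Step 3: the data-dependent scale $J$.* Let $a_j\triangleq1-m(\bar W,2^{j-2})$. The balls $B(W,T/4)$ and $B(\bar W,T/4)$ are disjoint, and both lie in $B(W,2T)$. Hence $0<m(W,T/4)\le a_J$, and

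$$\frac{m(W,2T)}{m(W,T/4)}\ge1+\frac{1-a_J}{a_J}=\frac1{a_J}.$$

That is, $\log(1/a_J)\le\sum_{l=1}^3g(W,t_l)$. Since $\log M_J\le\log(1+a_JM_J)+\log(1/a_J)$, it follows that

$$T\varphi(\log M_J)\le2\Delta\,\varphi(\log(1+a_JM_J))+4\Sigma(W).\tag{13}$$

Each $a_j$ is a function of $\bar W$, so

$$\mathbb E[\Delta a_JM_J]\le\sum_j2^j\,\mathbb E[a_jM_j]\le\sqrt2\sum_j2^j\Pr\big(d(\bar W,W')>2^{j-2}\big)\le8\sqrt2R.$$

Jensen's inequality, under the probability measure with density $\Delta/\rho$, now gives

$$\mathbb E\big[\Delta\,\varphi(\log(1+a_JM_J))\big]\le\rho\,\varphi\big(\log(1+8\sqrt2R/\rho)\big)\le\sqrt3\,\Phi_2.\tag{14}$$

The lemma follows from (10), (12)–(14), and (4).

## APPENDIX B
## PROOF OF THEOREM 1

If $\rho=0$, then $W$ is independent of $S$ and $\mathrm{gen}=0$. Otherwise, choose optimal couplings of $P_{W|S=s}$ and $Q$ measurably in $s$ [18, Corollary 5.22]. This gives a variable $\bar W$ as in Lemma 1. For a fixed $w_0$, we have $\mathbb E|X(w)|\le\mathbb E|X(w_0)|+\tau d(w,w_0)$, so $X(\bar W)$ is integrable. By independence, its mean is zero.

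Therefore $|\mathrm{gen}|\le C\Phi(\rho)$ for a universal $C\ge1$. Take $K\triangleq2C$. This already proves (5) when $L=\infty$.

Let $L<\infty$. As in [1], $|\mathrm{gen}|=|\mathbb E[L_S(\bar W)-L_S(W)]|\le L\rho$. Let $u_1$ be the supremum of those $u\in(0,\rho]$ with $K\tau\sqrt{D(u/K)}\ge L$, or zero if there are none. If $u_1=\rho$, then (5) is the bound $L\rho$. Otherwise, monotonicity gives $\tau\sqrt{D(u)}<L/K$ for all $u>u_1/K$. Splitting the integral defining $\Phi$ at $u_1/K$ and $u_1$, we get

$$C\Phi(\rho)\le\frac{2CLu_1}{K}+C\int_{u_1}^\rho\tau\sqrt{D(u)}\,du\le Lu_1+\int_{u_1}^\rho K\tau\sqrt{D(u/K)}\,du.$$

The last expression is the right side of (5). In all cases, that side is at most $K\int_0^\rho\varphi(D(u/K))\,du=K^2\Phi(\rho/K)\le K^2\Phi(\rho)$.

## APPENDIX C
## PROOF OF COROLLARY 1

Within the support of $Q$, cover $B(v,2t)$ by at most $4^p$ balls of radius $t/2$. If $w$ lies in one of them, then $m(w,t)$ is at least its mass. Hence

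$$\int e^{g(w,t)}Q(dw)=\int Q(dv)\int_{B(v,2t)}\frac{Q(dw)}{m(w,t)}\le4^p.$$

For $k\ge\log2$, Markov's inequality and (3) give

$$Q(g(\cdot,t)>k)\le\min\{4^pe^{-k},\,4R_2^2/t^2\}.$$

The integral of the right side over $t>0$ is $2^{p+2}R_2e^{-k/2}$. Thus $g^*(u)\le2\log(2^{p+2}R_2/u)$ for $u\le R\le R_2$, which gives the estimate on $D$. Theorem 1 and Jensen's inequality then yield (6) and (7).

## APPENDIX D
## PROOF OF THEOREM 2

*Step 1: reductions.* By monotone convergence, we may assume $L<\infty$. We use two elementary facts.

- **Rescaling.** If $\Pr(|U|>su)\le3e^{-u^2/2}$ for all $u\ge0$, then $U$ is $Cs$-subgaussian for a universal $C\ge1$ [19, §§2.5–2.6]. So it suffices to check this tail bound for increments of the risk, with $s=\tau d(w,v)$, and then divide the risk by $C$.
- **Mixing.** Suppose an algorithm has output law $Q$ and cost at most $\rho'$, where $\rho'\ge\rho$. Run it with probability $\rho/\rho'$, and otherwise return an independent draw from $Q$. By convexity of $\mathbb W$, the cost becomes at most $\rho$, and $\mathrm{gen}$ is multiplied by $\rho/\rho'$.

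Define

$$\theta\triangleq\frac\rho R,\qquad\kappa\triangleq4\log\frac e\theta,\qquad\lambda\triangleq\frac{\Phi_1}{2\rho},\qquad k\triangleq\frac{\lambda^2}{\tau^2}.$$

Since $\lambda\le L/2$, we have $\varphi(k)=\lambda$. If $k\le2\kappa$, then $\Phi_1\le2\sqrt8\,\Phi_2$. By (4), it therefore suffices to achieve $\mathrm{gen}\gtrsim\Phi_2$ in all cases, and $\mathrm{gen}\gtrsim\lambda\rho$ when $k>2\kappa$. Note that

$$\int_{\{g>k\}}\varphi(g)\,d(Q\otimes\mathrm{Leb})\ge\int_0^\rho\big(\varphi(g^*(u))-\lambda\big)_+du\ge\lambda\rho.\tag{15}$$

*Step 2: rare datasets.* Let $S=(\zeta,\xi)$, where $\zeta\sim\mathrm{Bernoulli}(\theta)$ and $\xi\sim Q$ are independent. Put

$$L_S(w)\triangleq\zeta\,\varphi(\log(e/\theta))\,d(w,\xi).$$

This risk is $L$-Lipschitz. An increment exceeds $\tau u\,d(w,v)$ in absolute value with probability at most $\theta\,\mathbb I_{u^2<\log(e/\theta)}\le e^{1-u^2}$. Return $\xi$ if $\zeta=1$, and an independent draw from $Q$ otherwise. The output law is $Q$, the cost is $\theta R=\rho$, and $L_S(W)=0$. Thus $\mathrm{gen}=\mathbb E[L_\mu(W)]=\Phi_2$.

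*Step 3: a random landscape.* From now on, assume $k>2\kappa$. For $\xi$ in the support of $Q$, define

$$r_0(\xi)\triangleq\sup\{t:g(\xi,t)>k\},\qquad r(\xi)\triangleq\max\{r_0(\xi),\theta\bar r(\xi)\},\qquad M(\xi)\triangleq m(\xi,2r(\xi)),$$

where $\sup\emptyset=0$. These functions are measurable because $g$ is right-continuous in $t$. By (3),

$$\theta\bar r\le r\le2\bar r.\tag{16}$$

Also, $\rho'\triangleq\int r\,dQ$ satisfies $\rho\le\rho'\le\rho+\int r_0\,dQ$. Define an $L$-Lipschitz bump centered at $\xi$ by

$$b_\xi(w)\triangleq\int_{d(w,\xi)}^\infty s_\xi(t)\,dt,\qquad s_\xi(t)\triangleq\varphi\bigg(\Big[\log\frac{M(\xi)}{m(\xi,4t)}-\kappa\Big]_+\bigg)\,\mathbb I_{t<r(\xi)/4}.$$

For $t<r_0(\xi)$, the quantity $\log(M(\xi)/m(\xi,t))$ is at least $g(\xi,t')$ for every $t'\in[t,r_0(\xi)]$. Hence it is at least $\max\{g(\xi,t),k\}$, and subtracting $\kappa$ removes at most half of it. A change of variables gives

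$$b_\xi(\xi)\ge\frac1{4\sqrt2}\int_0^{r_0(\xi)}\varphi\big(\max\{g(\xi,t),k\}\big)\,dt.$$

By (15), the mean height satisfies

$$\beta\triangleq\int b_\xi(\xi)\,Q(d\xi)\ge\frac\lambda6\max\Big\{\rho,\int r_0\,dQ\Big\}\ge\frac{\lambda\rho'}{12}.\tag{17}$$

It is finite by (16).

Let $S$ be a Poisson process with the $\sigma$-finite intensity $\nu(d\xi)\triangleq Q(d\xi)/M(\xi)$. Put

$$Y(w)\triangleq\sup_{\xi\in S}b_\xi(w),\qquad L_S(w)\triangleq-Y(w).$$

Since $s_\xi(t)>0$ implies $m(\xi,t)\le e^{-\kappa}M(\xi)$, bounding the supremum by the sum gives

$$\int\mathbb E[Y(w)]\,Q(dw)\le\int Q(d\xi)\int_0^\infty s_\xi(t)\frac{m(\xi,t)}{M(\xi)}\,dt\le e^{-\kappa}\beta\le\frac\beta4.\tag{18}$$

Thus $Y$ is almost surely finite and $L$-Lipschitz, and each $Y(w)$ is integrable. Set $Y=0$ on the exceptional null set.

*Step 4: the increments.* For $w\in\mathcal W$ and $u\ge0$, let $E_w$ be the set of $\xi$ such that $s_\xi(t)>\tau u$ for some $t>d(w,\xi)$. If $|Y(w)-Y(v)|>\tau u\,d(w,v)$, then $S$ meets $E_w\cup E_v$. This has probability at most $\nu(E_w)+\nu(E_v)$.

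Let $f(\xi)\triangleq m(w,d(w,\xi))$. This is the distribution function of $d(w,W')$ evaluated at $d(w,\xi)$, so $Q(f\le y)\le y$. Consequently, for every measurable $A$,

$$\int_Af^{-1/2}\,dQ\le\int_0^\infty\min\{Q(A),y^{-2}\}\,dy=2\sqrt{Q(A)}.\tag{19}$$

Since $B(w,d(w,\xi))\subset B(\xi,4t)$ for $t>d(w,\xi)$, every $\xi\in E_w$ satisfies

$$d(w,\xi)<r(\xi)/4\qquad\text{and}\qquad M(\xi)\ge e^{u^2+\kappa}f(\xi).$$

By (16), the first inequality implies $\bar r(\xi)/2\le\bar r(w)\le3\bar r(\xi)/2$, and hence $r(\xi)\in[2\theta\bar r(w)/3,\,4\bar r(w)]$. This range is covered by $\lceil\log_2(6/\theta)\rceil\le4/\theta$ intervals of the form $[a,2a]$.

Fix one such interval, and let $A\triangleq B(w,a/2)$. If $\xi\in E_w$ and $r(\xi)\in[a,2a]$, then $\xi\in A\subset B(\xi,2r(\xi))$, so $M(\xi)\ge Q(A)$. We may assume $Q(A)>0$. The geometric mean of our two lower bounds on $M(\xi)$ gives

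$$\frac1{M(\xi)}\le\frac{e^{-(u^2+\kappa)/2}}{\sqrt{f(\xi)Q(A)}}.$$

By (19), these points have total $\nu$-measure at most $2e^{-(u^2+\kappa)/2}$. Since $e^{-\kappa/2}=\theta^2/e^2$, summing over the intervals gives $\nu(E_w)\le8e^{-2}e^{-u^2/2}$. Therefore

$$\Pr\big(|Y(w)-Y(v)|>\tau u\,d(w,v)\big)\le3e^{-u^2/2}.$$

*Step 5: the algorithm.* Let $C_y\triangleq\{\xi:d(\xi,y)\le2r(\xi)\}$ and $\omega(y)\triangleq\nu(C_y)$. By Tonelli's theorem, $\int\omega\,dQ=\int M\,d\nu=1$. Draw $U$, independently of $S$, with density $(1+\omega)/2$ relative to $Q$.

Given $U=y$, the process $S$ meets $C_y$ with probability $1-e^{-\omega(y)}\ge\omega(y)/(1+\omega(y))$. When it does, *jump* with probability

$$\frac{\omega(y)}{(1+\omega(y))(1-e^{-\omega(y)})}$$

to a uniformly chosen point of $S\cap C_y$, and return that point. In all other cases, return $U$.

Given $U=y$, a jump has probability $\omega(y)/(1+\omega(y))$, and its endpoint has law $\nu|_{C_y}/\omega(y)$. Thus, on the event of a jump, $(U,W)$ has the joint measure $\frac12Q(dy)\,\mathbb I_{\xi\in C_y}\,\nu(d\xi)$, whose second marginal is $Q/2$. On the complementary event, $W$ also has measure $Q/2$. It follows that

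$$P_W=Q,\qquad\mathbb E[d(U,W)]\le\rho',\qquad\mathbb E[Y(W)]\ge\beta/2,$$

where the last inequality uses $Y\ge0$, together with $Y(W)\ge b_W(W)$ after a jump.

Since $U$ is independent of $S$, the cost is at most

$$\mathbb W(Q,P_U)+\mathbb E[\mathbb W(P_U,P_{W|S})]\le2\,\mathbb E[d(U,W)]\le2\rho'.$$

By (17) and (18), $\mathrm{gen}\ge\beta/4\ge\lambda\rho'/48$. Mixing and rescaling give cost at most $\rho$ and $\mathrm{gen}\gtrsim\lambda\rho$, as required.

## APPENDIX E
## PROOF OF THEOREM 3

*Part (a).* By scaling, take $L=1$, so that $\varphi(x)=\min\{1,\sqrt{x/n}\}$. We keep the notation and the two goals of Step 1 in Appendix D.

*Step 1: averages of signs.* Breaking ties at random, write the mean of $n$ independent uniform signs as $\psi(V)$, where the *rank* $V$ is uniform on $(0,1)$ and $\psi$ is nonincreasing. The function $\chi(v)\triangleq\int_0^v\psi$ is concave and vanishes at 0 and 1. We claim that

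$$\chi(q)\ge\tfrac13\,q\,\varphi(\log(1/q)),\qquad0<q\le\tfrac12.\tag{20}$$

Take $l\triangleq\min\{n,\lfloor\log_2(1/q)\rfloor\}$ disjoint blocks of $\lfloor n/l\rfloor\ge n/(2l)$ signs. With ties decided by fair coins, all block sums are positive with probability $2^{-l}\ge q$. By Khintchine's inequality, each block sum has expected absolute value at least $\sqrt{n/(4l)}$. So the conditional expectation of $\psi(V)$ on this event is at least $\frac12\sqrt{l/n}\ge\frac13\varphi(\log(1/q))$. This proves (20), because $\chi(q)/q$ is the largest conditional expectation of $\psi(V)$ on an event of probability at least $q$.

*Step 2: a family of Lipschitz functions.* For each $j\in\mathbb Z$, the balls of radius $2^j$ form a countable partition of $\mathcal W$, and these partitions are nested. Let $z$ assign a sign to each pair $(j,A)$, where $A$ is such a ball, and let $Z$ have independent uniform entries. Fix $w_0$ and put

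$$f_z(w)\triangleq\frac14\sum_{j\in\mathbb Z}2^j\big[z(j,B(w,2^j))-z(j,B(w_0,2^j))\big].$$

If $2^J<d(w,v)\le2^{J+1}$, then $B(w,2^j)\ne B(v,2^j)$ exactly when $j\le J$. Hence the series converges, and $|f_z(w)-f_z(v)|\le2^J\le d(w,v)$. Conditioning on the signs at level $J$ gives $\mathbb E|f_Z(w)-f_Z(v)|\ge d(w,v)/8$.

*Step 3: achieving $\Phi_2$.* By Step 2, some 1-Lipschitz $f$ satisfies $\mathbb E|f(W)-f(W')|\ge R/8$. Split $Q=(Q_++Q_-)/2$ into the parts above and below a median of $f$. Then $\int f\,dQ_+-\int f\,dQ_-\ge R/8$.

Let each sample be one uniform sign $z$, with loss $-zf(w)$, and let $V$ be the rank of the sample mean. Draw $W$ from $Q_+$ if $V<\theta/2$, from $Q_-$ if $V>1-\theta/2$, and from $Q$ otherwise. Then $P_W=Q$, and the cost is at most $\theta R=\rho$. By symmetry and (20), $\mathrm{gen}\ge\chi(\theta/2)R/8\gtrsim\Phi_2$.

*Step 4: achieving $\lambda\rho$ when $k>2\kappa$.* Use samples distributed as $Z$ and the loss $-f_z(w)$. Fix a large integer $N$. Draw a ball of radius $2^{N+1}$ according to $Q$, independently of the data. Then descend through the levels $j=N,\dots,-N$ as follows.

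Let $A$ be the current ball. Its *children* are the balls $c\subset A$ of radius $2^j$ with $q_c\triangleq Q(c)/Q(A)>0$. Call $c$ *light* if $\log(1/q_c)>k/2$. For a light child, let $V_c$ be the rank of $\frac1n\sum_iZ_i(j,c)$. For any other child, let $V_c$ be an auxiliary independent uniform variable. Move to the child minimizing $-\log(1-V_c)/q_c$. At the end, draw $W$ from $Q$ conditioned on the last ball.

The competing variables are independent exponentials with rates $q_c$, and are independent of earlier steps. So $c$ wins with probability $q_c$, and $P_W=Q$. Given $V_c=v$, it wins with probability $(1-v)^\alpha$, where $\alpha\triangleq1/q_c-1$. A light child has $q_c\le1/2$, and integration by parts gives

$$\mathbb E[\psi(V_c)\,\mathbb I_{c\text{ wins}}]=\alpha\int_0^1\chi(v)(1-v)^{\alpha-1}dv\ge\frac{\chi(q_c)}{8e}.$$

For the inequality, restrict to $v\in[q_c/2,q_c]$, where $\chi(v)\ge\chi(q_c)/2$ and $(1-v)^{\alpha-1}\ge1/e$, and use $\alpha q_c\ge1/2$.

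All signs other than those of light children are independent of $W$, and the terms involving $w_0$ have mean zero. Write $g_j\triangleq g(W,2^j)$, which equals $\log(1/q_c)$ for the child chosen at level $j$. Then (20) yields

$$\mathrm{gen}\gtrsim\Gamma_N\triangleq\sum_{|j|\le N}2^j\,\mathbb E\big[\varphi(g_j)\,\mathbb I_{g_j>k/2}\big].$$

For $t\in[2^j,2^{j+1}]$, we have $g(W,t)\le2\max\{g_j,g_{j+1}\}$. Thus (15) gives $\lambda\rho\le\frac32\sqrt2\,\lim_N\Gamma_N$, so $\Gamma_N\ge\lambda\rho/3$ for large $N$.

To bound the cost, run the algorithm again on an independent dataset, with the same auxiliary randomness, including the initial ball and the final draw in each ball. The second output has law $Q$ and is independent of $S$. The runs can first separate at level $j$ only if one of them chooses a light child there, and their outputs are then within distance $2^{j+1}$. If they never separate, the outputs agree. Hence the cost is at most

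$$4\sum_{|j|\le N}2^j\Pr(g_j>k/2)\le\frac{4\Gamma_N}{\varphi(k/2)}\le\frac{6\Gamma_N}\lambda.$$

The last quantity is at least $\rho$. Mixing gives cost at most $\rho$ and $\mathrm{gen}\gtrsim\lambda\rho$.

*Part (b).* In this problem, $\mathrm{gen}=\tau\,\mathbb E\langle G,W\rangle$, where $G\triangleq\sqrt n\,\bar Z\sim\mathcal N(0,\mathbf I_p)$. We use Liu's comparison theorem ([12, Corollary 2]; see also [20, §4]) in the following form. Let $X$ be a centered process on a finite subset of $\mathbb R^p$ with $\tau\|w-v\|$-subgaussian increments, and let $V$ be any random index. Then $G$ can be coupled with a variable $V'$ having the law of $V$ so that

$$\mathbb E[X(V)]\le C\tau\,\mathbb E\langle G,V'\rangle,$$

where $C$ is universal.

Fix a finite $L'\ge\tau$, and write $\Phi^{L'}$ for the corresponding function $\Phi$. Theorem 2 and the coupling in Appendix B provide a $2L'$-Lipschitz centered process $X$ with these increments, and variables $W,\bar W\sim Q$, such that $\bar W$ is independent of $X$ and

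$$\mathbb E\|W-\bar W\|\le\rho,\qquad\mathbb E[X(W)]\gtrsim\Phi^{L'}(\rho).$$

Given $\epsilon>0$, choose a finite partition of $\mathbb R^p$ such that the map $\pi$ sending each cell to its $Q$-centroid satisfies $\mathbb E\|W-\pi(W)\|\le\epsilon$. Note that $\mathbb E[W\mid\pi(W)]=\pi(W)$. Conditioning on $\pi(\bar W)$ does not change the law of $X$. We may therefore apply the comparison theorem to $V=\pi(W)$, conditionally on each value of $\pi(\bar W)$.

The new algorithm draws $U\sim Q$ independently of the data. It then draws $V'$ given $G$ from the coupling associated with the value $\pi(U)$, and returns a draw from $Q$ conditioned on $\{\pi=V'\}$. The pair $(\pi(U),V')$ has the law of $(\pi(\bar W),\pi(W))$. So the output law is $Q$, and comparison with $U$ shows that the cost is at most $\rho+4\epsilon$. The generalization error is

$$\tau\,\mathbb E\langle G,V'\rangle\ge\frac{\mathbb E[X(\pi(W))]}{C}\ge\frac{\mathbb E[X(W)]-2L'\epsilon}{C}.$$

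Mixing reduces the cost to at most $\rho$. Letting $\epsilon\to0$ and then $L'\to\infty$ gives $\sup\mathrm{gen}\gtrsim\Phi(\rho)$.
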